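# Correlation Order and Completeness in Rotation Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation invariant models commonly see their input only through its correlations, the rotational averages of its tensor powers. We determine the order at which these stop losing information. For three dimensional signals with spherical harmonics of degree at most $L$, correlations of order $\Theta(L)$ are necessary and sufficient to identify every signal up to rotation. There is no genericity assumption and no dependence on the number of channels. The best upper bound that we can extract from earlier work is cubic in $L$.

The same order is necessary and sufficient for equivariant outputs, and it gives worst-case orbit recovery at noise level $\sigma$ a sample complexity of $\sigma^{\Theta(L)}$. We also find the rate at which models of order $\nu$ approximate Lipschitz invariant functions of point clouds of unrestricted size. It is $\Theta(1/\nu)$ with a non-linear readout and $\Theta(\nu^{-1/3})$ with a linear one.

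# 1 Introduction

## 1.1 Motivation

We study a standard way of making a model insensitive to rotations. An input, such as the density of neighbours around an atom, is expanded in radial functions and spherical harmonics of degree at most $L$. This produces a vector $v$ on which the rotation group $\mathcal G$ acts linearly. The features are the *correlations*
$$M_j(v)=\int_{\mathcal G}(gv)^{\otimes j}\,\mathrm dg,\qquad j\le \nu,$$
and the prediction is a learned function of them. We call $\nu$ the *correlation order*. In atomistic modelling $\nu+1$ is called the body order. Orders two and three give the power spectrum and the bispectrum [4], while the atomic cluster expansion [10] and MACE [5] allow any order.

The features are *complete* if they determine $v$ up to the action of $\mathcal G$. When they are not, two inequivalent inputs receive the same prediction, whatever the readout and however much data there is. Pozdnyakov et al. [19] showed that this happens for the power spectrum and the bispectrum. They asked how to know in advance which features guarantee completeness and a smooth inverse. The order needed for completeness also governs the worst-case sample complexity of estimating a signal from noisy, randomly rotated copies [2].

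For rotations of the plane this order is linear in $L$ [3]. In three dimensions much is known about generic signals. However, symmetric and planar inputs are not generic, and uniform approximation requires that every input be identified. For arbitrary signals the available bounds leave the order somewhere between $L$ and $L^3$. The aim of this work is to close that gap.

## 1.2 Overview

Our main result is Theorem 4.1. There is an absolute constant $C$ such that the orbit of any signal $v$ is the zero set of an invariant polynomial of degree at most $CL$. Moreover, any output of band limit $L$ that respects the symmetries of $v$ is attained at $v$ by an equivariant polynomial of degree at most $CL$. Proposition 4.2 shows that neither statement holds below degree $2L-1$. In particular, the least order $\nu(L)$ that is always complete satisfies
$$2L-1\le \nu(L)\le CL .$$

The cubic bound arises because an orbit has three dimensions, each of which contributes a factor of $L$ to its degree. In Section 3 we remove two of them. A spherical harmonic can be regarded as a polynomial in one complex variable, and its first four derivatives trace out a plane curve of degree $O(L)$ that identifies it up to rotation and scale. By counting dimensions on this curve, we write each admissible output as a quotient of two equivariant polynomials of degree $O(L)$. An orthogonality argument then removes the denominator.

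In Section 4 we pass from one harmonic to a general signal by averaging over the stabiliser of that harmonic. We also show that the features have a smooth local inverse at every signal without symmetries. Section 5 contains the applications to universality, orbit recovery and approximation rates.

## 1.3 Preliminaries

**Groups and representations.** Throughout, $\mathcal G$ is either $\mathsf{SO}_3$ or $\mathsf O_3=\mathsf{SO}_3\times\{1,\iota\}$, where $\iota$ is inversion through the origin. Integrals over compact groups use the Haar probability measure. Representations are real, orthogonal and finite dimensional unless stated otherwise.

We write $H_\ell$ for the irreducible representation of $\mathsf{SO}_3$ of dimension $2\ell+1$ and call $\ell$ its *spin*. A representation of $\mathcal G$ has *band limit* $L$ if, under $\mathsf{SO}_3$, it is a direct sum of copies of $H_0,\dots,H_L$. The summands are the *channels*, and there may be any number of them. Band limits add under tensor products.

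**Averaging.** For a function $p$ and a map $F$ between representations, set
$$\mathcal Op(v)=\int_{\mathcal G}p(gv)\,\mathrm dg,\qquad \mathcal QF(v)=\int_{\mathcal G}g^{-1}F(gv)\,\mathrm dg .$$
These operators project onto the invariant functions and the equivariant maps, and they do not raise the degree of a polynomial. The entries of $M_0,\dots,M_\nu$ therefore span the invariant polynomials of degree at most $\nu$, and we use order and degree interchangeably.

**Notation.** The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, except in the sample complexities of Section 5.2.

# 2 Related Literature

**Completeness of correlations.** No single order identifies all periodic functions, as shown by Yellott and Iverson [20] and discussed by Kakarala [16]. Dusson et al. [11] prove that the atomic cluster expansion is complete when both the order and the resolution are unrestricted. Degeneracies of atom-centred descriptors are studied by Pozdnyakov et al. [19] and, more recently, by Domina and Ceriotti [9]. Nigam et al. [17] obtain completeness by inserting a non-linearity before summing over pairs of atoms, which takes their features outside the class considered here.

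**Orbit recovery.** Bandeira et al. [2] relate sample complexity to the degree of invariants and distinguish generic from worst-case recovery. Bandeira, Niles-Weed and Rigollet [3] find the worst-case rate on the circle. For $\mathsf{SO}_3$, order three suffices for generic signals in several models, either exactly or up to a finite list [2, 6, 12, 16]. These results give no bound on the exceptional signals.

**Degree bounds.** Derksen [8] gives general degree bounds for invariant rings, which for $\mathsf{SO}_3$ are polynomial in $L$. If one only needs to separate real orbits there is a direct argument. The complexified orbit has degree $O(L^3)$, so it is cut out by equations of that degree, and one applies $\mathcal O$ to the sum of their squared moduli. The estimate on the degree of the orbit cannot be improved, by the formula of Aluffi and Faber [1]. We know of no earlier subcubic bound. Hordan et al. [15] treat the related problem of separating clouds of $N$ points in $\mathbb R^d$, with polynomials of degree $O(dN^2)$ in the coordinates.

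**Methods.** The plane curve of Section 3.2 is Olver's signature curve of a binary form. The fact that it decides equivalence and detects symmetries is due to Olver [18, Chapter 8] and Berchenko and Olver [7]. We reprove the case we need. Reducing to the stabiliser of one component is a form of the classical slice method, which Görlach, Hubert and Papadopoulo [14] use for rational invariants of $\mathsf O_3$. Our examples of inputs with equal correlations are adapted from those on the circle [3, 20]. What is new is the linear upper bound at every signal and its consequences.

# 3 General Theory I: A Single Harmonic

## Summary

We prove the upper bound for $\mathsf{SO}_3$ acting on one channel. The result, Proposition 3.1, allows outputs of large spin when the stabiliser is large. This extra strength is what lets us add further channels in Section 4.

## 3.1 Harmonics as Forms

Identify the unit sphere with the Riemann sphere, so that $\mathsf{SO}_3$ is a group of Möbius maps and the antipode of $z$ is $-1/\bar z$. For $k\in\mathbb Z$, a *$k$-differential* $\alpha(z)\,\mathrm dz^k$ pulls back under a holomorphic change of variable by $\gamma^*\alpha=(\alpha\circ\gamma)(\gamma')^k$. A non-zero meromorphic $k$-differential on the sphere has $2k$ more poles than zeros. Zeros and poles are counted with multiplicity.

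A *form of spin $\ell$* is a holomorphic $(-\ell)$-differential on the sphere, or equivalently a polynomial $f(z)$ of degree at most $2\ell$. We write $\mathcal F_\ell$ for the space of these forms and give it a rotation invariant Hermitian inner product. Spins add under multiplication.

The antilinear involution
$$f(z)\mapsto z^{2\ell}\,\overline{f(-1/\bar z)}$$
commutes with rotations and respects products. Its fixed points are the *real* forms. They make up a copy of $H_\ell$, with which we identify them.

The zeros of a real form come in antipodal pairs of equal multiplicity. A non-zero real form of positive spin is *axial* if it has only two distinct zeros, in which case it is a rotation of a multiple of $z^\ell$. Otherwise it has at least four distinct zeros. A *covariant* is an $\mathsf{SO}_3$-equivariant map $H_\ell\to\mathcal F_m$ that is polynomial in real coordinates.

For the rest of this section fix a non-zero $f\in H_\ell$ with $\ell\ge1$, and let
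$$\Gamma=\{g\in\mathsf{SO}_3:gf=f\},\qquad \Lambda=\{g\in \mathsf{SO}_3:gf=\pm f\}.$$
If $f$ is not axial then these groups are finite, since they permute its zeros, and we put $n=|\Gamma|$. If $f$ is axial we put $n=1$.

**Proposition 3.1.** We have $n\le12\ell$, and the following hold.

(a) There is a non-negative invariant polynomial on $H_\ell$ of degree $O(\ell)$ whose zero set is the orbit of $f$.

(b) If $w\in H_m$ is fixed by $\Gamma$, then $w=F(f)$ for an equivariant polynomial $F:H_\ell\to H_m$ of degree $O(\ell+m/n)$.

The proof is completed in Section 3.4. We first check that allowing all Möbius maps creates no new equivalences between real forms.

**Lemma 3.2.** Suppose $f$ is not axial, $\tilde f\in H_\ell$ and $\gamma^*\tilde f=cf$ for a Möbius map $\gamma$ and some $c\neq0$. Then $\gamma$ is a rotation and $c$ is real.

*Proof.* By the singular value decomposition we may rotate the two forms and assume that $\gamma(z)=tz$ with $t>0$. The zeros of a real form other than $0$ and $\infty$ pair up as $z,-1/\bar z$, so the product of their moduli is $1$. The form $f$ has such zeros, and multiplying them by $t$ gives those of $\tilde f$. Hence $t=1$. Then $f$ and $cf$ are both real forms, so $c$ is real. ∎

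## 3.2 The Signature Curve

Put $\phi=f'/(2\ell f)$. For a $k$-differential $\alpha$, define the $(k+1)$-differential $\nabla_f\alpha=\alpha'+2k\phi\alpha$. The operator $\nabla_f$ obeys the product rule and is the ordinary differential on functions. Define differentials of orders $2$, $3$ and $4$ by
$$S_2=\phi'+\phi^2,\qquad S_3=\nabla_fS_2,\qquad S_4=\nabla_fS_3 .$$

These definitions are local. For a local biholomorphism $\gamma$, replacing $f$ by $\gamma^*f$ replaces $\phi$ by $(\phi\circ\gamma)\gamma'-\gamma''/(2\gamma')$. Substitution gives
$$\nabla_{\gamma^*f}(\gamma^*\alpha)=\gamma^*(\nabla_f\alpha),\qquad S_2[\gamma^*f]=\gamma^*S_2[f]-\tfrac12\{\gamma\}. \tag{3.1}$$
Here $\{\gamma\}=(\gamma''/\gamma')'-\frac12(\gamma''/\gamma')^2$ is the Schwarzian derivative, which vanishes identically if and only if $\gamma$ is a Möbius map.

Let $P_k=f^kS_k$. Explicitly,
$$P_2=\frac{ff''}{2\ell}-\frac{(2\ell-1)(f')^2}{4\ell^2},\qquad P_{k+1}=fP_k'-\frac{k(\ell-1)}{\ell}f'P_k .$$
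By (3.1) these expressions commute with Möbius maps, so they are also regular at infinity. Thus $P_k$ is a homogeneous covariant of degree $k$ and spin $k(\ell-1)$.

When $S_2\neq0$ we define two rational functions and a $1$-differential,
$$J=\frac{S_3^2}{S_2^3},\qquad K=\frac{S_4}{S_2^2},\qquad \omega=\frac{S_3}{S_2}=\frac{P_3}{fP_2}.$$
They are unchanged by scaling $f$, so they are $\Lambda$-invariant. The product rule gives
$$\mathrm dJ=(2K-3J)\,\omega. \tag{3.2}$$

**Lemma 3.3.** If $f$ is axial then $P_3=0$. Otherwise $P_2$ and $P_3$ are non-zero and $J$ is not constant.

*Proof.* For $f=cz^\ell$ we find $S_2=-1/(4z^2)$ and $S_3=0$.

Now suppose $f$ has $r\ge4$ distinct zeros. At a zero of multiplicity $\mu\le\ell$, the differential $S_2$ has a double pole with leading coefficient $\frac{\mu}{2\ell}(\frac{\mu}{2\ell}-1)\ne0$. It has no other poles, so it has $2r-4>0$ zeros. At a zero of $S_2$ of order $k$ the function $\phi$ is regular, so $S_3$ has order exactly $k-1$. Hence $J$ has a pole there. ∎

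Suppose that $f$ is not axial. Its *signature curve* $\mathcal C$ is the image of the map
$$\Sigma=(1:J:K)=(P_2^3:P_3^2:P_2P_4)$$
from the sphere to the projective plane. This curve is irreducible, and we write $\Delta$ for its degree. Let $\delta$ be the number of preimages of a generic line. The three forms on the right have spin $6(\ell-1)$, so $\delta\le12\ell$.

**Lemma 3.4.** If a non-axial $\tilde f\in H_\ell$ also has signature curve $\mathcal C$, then $\tilde f$ is a rotation of a real multiple of $f$. In addition, $\delta=|\Lambda|\Delta$.

*Proof.* Choose a smooth point of $\mathcal C$ over which $\Sigma$ and $\tilde\Sigma$ are unramified, and choose preimages $z$ and $\tilde z$. There is a local biholomorphism $\gamma$ with $\gamma(z)=\tilde z$ and $\tilde\Sigma\circ\gamma=\Sigma$.

Since $J$ is not constant, (3.2) gives $\gamma^*\tilde\omega=\omega$. From $S_2=\omega^2/J$ and $S_3=\omega S_2$ we get $\gamma^*\tilde S_2=S_2$ and $\gamma^*\tilde S_3=S_3$.

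Put $h=\gamma^*\tilde f$. The first identity in (3.1) gives $\nabla_hS_2=S_3=\nabla_fS_2$. Hence $h'/h=f'/f$ and $h=cf$ for a constant $c\neq0$. The second identity then reads $S_2=S_2-\frac12\{\gamma\}$, so $\gamma$ is a Möbius map. Lemma 3.2 gives the first claim.

Now take $\tilde f=f$. Comparing norms gives $c=\pm1$, so $\gamma\in\Lambda$. Since $\Sigma$ is $\Lambda$-invariant, its generic fibre is exactly one orbit of $\Lambda$ and has $|\Lambda|$ points. A generic line meets $\mathcal C$ in $\Delta$ points, which gives the second claim. ∎

In particular $n\le\delta\le12\ell$ and $\Delta\le12\ell$.

## 3.3 Quotients of Covariants

The functions $J$ and $K$ generate all $\Lambda$-invariant rational functions. The next lemma bounds the degree that is needed. It is important that the two contributions to the degree are added rather than multiplied.

**Lemma 3.5.** Suppose $f$ is not axial. Let $\theta\ne0$ be a $\Lambda$-invariant rational function with at most $k\delta$ poles, where $k\ge0$ is an integer. Then $\theta=q(J,K)/p(J,K)$ for polynomials $p,q$ of degree at most $k+\Delta$ with $p(J,K)\neq0$.

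*Proof.* We work on the quotient of the sphere by $\Lambda$, which is again a Riemann sphere. By Lemma 3.4, the poles of $J$ and $K$ there are bounded by one effective divisor of degree $\Delta$, and $\theta$ has at most $k\Delta$ poles.

Put $D=k+\Delta$ and let $U$ be the space of functions $p(J,K)$ with $\deg p\le D$. Such a function vanishes identically exactly when the equation of $\mathcal C$ divides $p$. Therefore
$$\dim U=\binom{D+2}2-\binom{D-\Delta+2}2=D\Delta-\frac{\Delta(\Delta-3)}2 .$$
The poles of all functions in $U+\theta U$ are bounded by one effective divisor of degree at most $(D+k)\Delta$. It follows that
$$\dim(U+\theta U)\le(D+k)\Delta+1<(D+k)\Delta+3\Delta=2\dim U .$$
So $U\cap\theta U\ne\{0\}$, which is the statement. ∎

**Lemma 3.6.** Let $w\in\mathcal F_m$ be non-zero, fixed by $\Gamma$ and an eigenvector of $\Lambda$. There are homogeneous covariants $A$ and $B$ of degree $O(\ell+m/n)$ such that
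$$A(f)\ne0,\qquad A(f)\,w=B(f).$$
If $\Lambda=\Gamma$ and $w=f$, they can be chosen to have the same degree.

*Proof.* Suppose first that $f$ is not axial. For $g\in\Lambda$ write $gf=\epsilon(g)f$. The kernel of $\epsilon$ is $\Gamma$, so $gw=\epsilon(g)^jw$ for some $j\in\{0,1\}$. We take $j=0$ when $\Lambda=\Gamma$.

Let $a$ be the integer of the same parity as $j$ with $m/\ell-2<a\le m/\ell$, and put $b=m-a\ell$. Then $a\ge-1$ and $0\le b<2\ell$, and
$$\theta=w\,f^{-a}\,\omega^b$$
is a $\Lambda$-invariant rational function.

The differential $\mathrm dJ$ has at most $2\delta$ zeros and $2K-3J$ has at most $\delta$ poles. By (3.2), $\omega$ has at most $3\delta$ zeros. So $\theta$ has at most $2m+2\ell+3b\delta$ zeros, and it has as many poles as zeros. Since $\delta\ge n$, Lemma 3.5 applies with $k=O(\ell+m/n)$.

Homogenise the resulting $p$ and $q$ to degree $D=k+\Delta$, and write $Y=(P_2^3,P_3^2,P_2P_4)$. Clearing denominators gives $Aw=B$ at $f$, where
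$$A=p(Y)\,f\,P_3^{\,b},\qquad B=q(Y)\,f^{\,a+1}(fP_2)^b .$$
As functions of $f$ these are homogeneous covariants, of degrees $6D+3b+1$ and $6D+3b+1+a$, and $A(f)\neq0$. Both degrees are $O(\ell+m/n)$, because $\Delta\le12\ell$ and $a\le m/\ell\le12m/n$. If $\Lambda=\Gamma$ and $w=f$ then $a=0$.

Now suppose $f$ is axial, and rotate it so that $f=cz^\ell$. Then $\Gamma$ contains all rotations about the axis, so $w$ is a multiple of $z^m$. The half turn $z\mapsto1/z$ multiplies $f$ by $(-1)^\ell$ and $w$ by $(-1)^m$. In particular, if $\ell$ is even then so is $m$. We can therefore write $m+j\ell=2b$, with $j=0$ if $m$ is even and $j=1$ otherwise.

The form $P_2(f)$ is a non-zero multiple of $z^{2\ell-2}$, so we may take $A=f^jP_2^{\,b}$ and let $B$ be a multiple of $f^{2b}$. If $\Lambda=\Gamma$ and $w=f$, then $m=\ell$ is even and both have degree $2b$. ∎

## 3.4 Proof of Proposition 3.1

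The bound on $n$ was noted after Lemma 3.4.

*Proof of (a).* Consider the following equations in $u\in H_\ell$.

1. $\|u\|^2=\|f\|^2$ and $\|P_3(u)\|^2=\|P_3(f)\|^2$.
2. If $f$ is not axial, $E\big(P_2(u)^3,P_3(u)^2,P_2(u)P_4(u)\big)=0$, where $E$ is the homogeneous equation of $\mathcal C$.
3. If $\Lambda=\Gamma$, $A(u)u=B(u)$, where $A$ and $B$ have equal degree and come from Lemma 3.6 with $w=f$.

Each equation says that a covariant of degree $O(\ell)$ vanishes, and each holds on the orbit of $f$.

Let $u$ be any solution. By the first pair of equations and Lemma 3.3, $u$ is non-zero and is axial exactly when $f$ is. If both are axial then $u$ is a rotation of $\pm f$. If neither is, the second equation places the signature curve of $u$ inside $\mathcal C$. The two curves then coincide, and Lemma 3.4 again shows that $u$ is a rotation of $\pm f$.

If $\Lambda\ne\Gamma$ then $-f$ is a rotation of $f$. If $\Lambda=\Gamma$ then $-f$ fails the third equation, since
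$$A(-f)(-f)-B(-f)=\pm2A(f)f\neq0 .$$
So the solutions are exactly the orbit of $f$. The sum of the squared norms of the covariants is the required polynomial. ∎

*Proof of (b).* Let $\mathcal F_m^\Gamma$ be the space of forms of spin $m$ fixed by $\Gamma$. Let $D_0=O(\ell+m/n)$ be the degree bound in Lemma 3.6. Let $U\subseteq\mathcal F_m^\Gamma$ be the space of values $F(f)$ of covariants $F:H_\ell\to\mathcal F_m$ of degree at most $2D_0$.

The space $U$ is stable under $\Lambda$, because $gF(f)=F(\pm f)$ and $u\mapsto F(-u)$ is again a covariant. Suppose that $U\ne\mathcal F_m^\Gamma$. Since $\Lambda/\Gamma$ has order at most two, the orthogonal complement of $U$ in $\mathcal F_m^\Gamma$ contains an eigenvector $w_0\neq0$ of $\Lambda$. Take $A$ and $B$ from Lemma 3.6 for $w_0$.

Let $T(u)$ be the linear map on $\mathcal F_m$ given by multiplication by $A(u)$, and define
$$F(u)=T(u)^*B(u).$$
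Rotations act unitarily, so $F$ is equivariant. The coordinates of $u$ are real, so the entries of the adjoint $T(u)^*$ are polynomials in $u$. Hence $F$ is a covariant of degree at most $2D_0$ and $F(f)\in U$. However,
$$\langle F(f),w_0\rangle=\langle B(f),A(f)w_0\rangle=\|A(f)w_0\|^2>0 .$$
This contradiction shows that $U=\mathcal F_m^\Gamma$. For a real $w$, choose a covariant with value $w$ at $f$ and take its real part. ∎

# 4 General Theory II: Arbitrary Signals

## Summary

One harmonic fixes the orientation of a signal up to finitely many possibilities. We use this to prove the main theorem, show that its dependence on $L$ is optimal and then deduce local invertibility.

## 4.1 The Upper Bound

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $V$ and $W$ be representations of $\mathcal G$ with band limit $L\ge1$, and let $v\in V$.

(a) There is a non-negative invariant polynomial $I_v$ of degree at most $CL$ whose zero set is $\mathcal Gv$. In particular, the correlations of order at most $CL$ are complete.

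(b) If $w\in W$ is fixed by the stabiliser of $v$, there is an equivariant polynomial $F:V\to W$ of degree at most $CL$ with $F(v)=w$.

The condition on $w$ is necessary for any equivariant map, polynomial or not.

*Proof.* We begin with $\mathcal G=\mathsf{SO}_3$. If all channels of $v$ with positive spin vanish, take $I_v(u)=\|u-v\|^2$ and $F\equiv w$.

**Choosing a harmonic.** Otherwise we choose an equivariant polynomial $\Psi:V\to H_\ell$ of degree at most two, with $1\le\ell\le2L$ and $f=\Psi(v)\ne0$. Consider the non-zero channels of $v$ with positive spin.

- If one of them is not axial, let $\Psi$ be that channel.
- If all are axial and two have different axes, let $\Psi$ be the product of those two forms. Then $f$ is not axial.
- If all are axial with the same axis, let $\Psi$ be one of them, chosen with odd spin if possible.

Define $\Gamma$ and $n$ from $f$ as in Section 3, so that $n\le24L$. In the first two cases $|\Gamma|=n$. In the third case $\Gamma$ fixes $v$, because it contains a rotation that reverses the axis only when all the spins in question are even. In every case $|\Gamma v|\le n$.

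**Invariants.** The polynomial
$$q(u)=\prod_{v'\in\Gamma v}\|u-v'\|^2$$
is a $\Gamma$-fixed vector in the space of polynomials on $V$ of degree at most $2n$. That space is a representation with band limit $2nL$. Apply Proposition 3.1(b) to each of its channels. This gives an equivariant polynomial map $R$ from $H_\ell$ into it, with $R(f)=q$ and with degree $O(\ell+2nL/n)=O(L)$.

Let $I_f$ be the polynomial of Proposition 3.1(a) and set
$$I_v(u)=I_f(\Psi(u))+\big[R(\Psi(u))(u)\big]^2 .$$
This polynomial is invariant, non-negative and of degree $O(L)$, and it vanishes at $v$. If it vanishes at $u$, then after rotating $u$ we have $\Psi(u)=f$. Then $q(u)=0$, so $u\in\Gamma v$.

**Equivariants.** Choose a polynomial $p$ of degree less than $n$ that equals $1$ at $v$ and vanishes on the rest of $\Gamma v$. Average over $\Gamma$ to get
$$q(u)=|\Gamma v|\int_\Gamma p(g^{-1}u)\,gw\,\mathrm dg .$$
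At $u=v$ only the stabiliser of $v$ contributes. It has measure $1/|\Gamma v|$ and fixes $w$, so $q(v)=w$.

The map $q$ is a $\Gamma$-fixed vector in the space of polynomial maps $V\to W$ of degree less than $n$, which has band limit $nL$. As before, $q=R(f)$ for an equivariant $R$ of degree $O(L)$. Take $F(u)=R(\Psi(u))(u)$.

**Reflections.** Now let $\mathcal G=\mathsf O_3$, and let $I_v$ and $F$ be the polynomials just constructed for $\mathsf{SO}_3$. The product $I_v(u)I_v(\iota u)$ proves (a).

For (b), suppose first that $\iota v=gv$ for a rotation $g$. Then $\iota g$ fixes $v$ and hence $w$. So $\iota F(\iota v)=w$, and $\mathcal QF$ is the required map. Otherwise
$$\chi(u)=I_v(\iota u)/I_v(\iota v) \tag{4.1}$$
is rotation invariant, equals $1$ at $v$ and vanishes at $\iota v$. In this case $2\mathcal Q(\chi F)$ is the required map. ∎

## 4.2 The Lower Bound

For $L\ge2$, write $\zeta=x_1+ix_2$ and consider the functions on the unit sphere
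$$v_\alpha=\operatorname{Re}\big(\zeta^L+e^{i\alpha}\zeta^{L-1}\big).$$
They belong to the space $V$ of sums of spherical harmonics of degrees $L$ and $L-1$.

**Proposition 4.2.** Let $\alpha=\pi/(2L)$. The signals $v_0$ and $v_\alpha$ lie in different orbits, but all invariants of degree less than $2L-1$ agree on them. For $L\ge3$, Theorem 4.1(b) also fails at $v_\alpha$ for degrees less than $2L-1$.

*Proof.* The maximum of $v_\beta$ on the sphere equals $2$ exactly when $\beta\in(2\pi/L)\mathbb Z$. So the orbits are different.

Let $p$ be a polynomial that is invariant under rotations about the third axis, and restrict it to the signals $\operatorname{Re}(a\zeta^L+b\zeta^{L-1})$. It is a combination of monomials $a^r\bar a^{r'}b^s\bar b^{s'}$ with
$$(r-r')L+(s-s')(L-1)=0 .$$
This forces $s-s'=jL$ and $r-r'=-j(L-1)$ for an integer $j$. Hence
$$p(v_\beta)\text{ is a trigonometric polynomial in }L\beta\text{ of degree at most }\frac{\deg p}{2L-1}. \tag{4.2}$$
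The first claim follows.

Let $L\ge3$. An isometry that fixes $v_\alpha$ fixes both of its harmonic components. It therefore preserves the regular $L$-gon on which $\operatorname{Re}\zeta^L$ is largest. No non-trivial rotation of this polygon fixes $\cos((L-1)t+\alpha)$, and a reflection does so only if $\alpha\in(\pi/L)\mathbb Z$. So the stabiliser of $v_\alpha$ acts trivially on the equatorial plane.

Take $W=\mathbb R^3$ with $\iota$ acting trivially. The stabiliser then fixes $w=e_3$. If $F$ is equivariant of degree less than $2L-1$, then (4.2) gives $F(v_\alpha)_3=F(v_0)_3$. The right side is zero, since $v_0$ is fixed by the half turn about the first axis. So $F(v_\alpha)\ne w$. ∎

## 4.3 Local Invertibility

Complete features could still be insensitive, to first order, to some deformation of the input. At a signal without symmetries, order $O(L)$ excludes this as well.

**Proposition 4.3.** There is an absolute constant $C'$ such that the following holds. Let $V$ have band limit $L\ge1$ and let $v\in V$ have trivial stabiliser. If every invariant of degree at most $C'L$ has zero derivative at $v$ in the direction $\eta$, then $\eta$ is tangent to the orbit.

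*Proof.* Take $\mathcal G=\mathsf{SO}_3$ first, and write $\partial$ for the derivative at $v$ along $\eta$. Let $E$ be an equivariant polynomial of degree at most $2CL$, with values of band limit $L$, such that $E(v)=0$. Theorem 4.1(b) gives $F$ with $F(v)=\partial E$. The polynomial $\langle E,F\rangle$ is invariant, so if $C'\ge3C$ then
$$0=\partial\langle E,F\rangle=\|\partial E\|^2 .$$

For $\ell\le L$, let $\mathcal G$ act on $\operatorname{End}(H_\ell)$ by left multiplication. Choose equivariant polynomials $\Psi_\ell$ of degree at most $CL$ with $\Psi_\ell(v)=\mathrm{id}$, taking $\Psi_0\equiv1$. Let $\pi_\ell:H_\ell\otimes H_1\to H_{\ell+1}$ be an equivariant linear map with $\pi_\ell\pi_\ell^\top=\mathrm{id}$. We apply the previous paragraph to
$$\Psi_1^\top\Psi_1-\mathrm{id},\qquad \Psi_{\ell+1}-\pi_\ell(\Psi_\ell\otimes\Psi_1)\pi_\ell^\top,\qquad u_i-\Psi_{\ell_i}(u)v_i,$$
where $u_i$ is the $i$th channel of $u$ and $\ell_i$ is its spin. The first shows that $X=\partial\Psi_1$ is skew-symmetric, so it is an infinitesimal rotation. The second shows by induction that $\partial\Psi_\ell$ is the action of $X$ on $H_\ell$. The third gives $\eta=Xv$.

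For $\mathsf O_3$, the trivial stabiliser ensures that $\chi$ in (4.1) is defined. The function $\chi\circ\iota$ is non-negative and vanishes at $v$, so its derivative there is zero. If $p$ is rotation invariant and $p(v)=0$, then $2\mathcal O(\chi p)$ therefore has the same derivative at $v$ as $p$. This reduces the claim to the previous case, with $C'=4C$. ∎

Near such a signal the orbit space is a manifold and the features are an immersion of it. They therefore have a smooth local inverse on their image.

# 5 Implications for Learning

## Summary

We apply Theorem 4.1 to universality and to orbit recovery. We then remove the band limit and find the exact rate at which the approximation error decreases with the correlation order.

## 5.1 Universality

**Corollary 5.1.** Let $V$ and $W$ have band limit $L\ge1$, and let $\mathcal X\subset V$ be compact and invariant. Let $\Phi$ collect the correlations of order at most $CL$, and let $F_1,\dots,F_s$ span the equivariant polynomials $V\to W$ of degree at most $CL$.

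Every continuous invariant function on $\mathcal X$ is a continuous function of $\Phi$. Every continuous equivariant $T:\mathcal X\to W$ is a uniform limit of maps $\sum_j h_j(\Phi(u))F_j(u)$ with continuous $h_j$.

*Proof.* By Theorem 4.1(a) and compactness, $\Phi$ induces a homeomorphism from $\mathcal X/\mathcal G$ to $\Phi(\mathcal X)$. This gives the first claim.

For each $v\in\mathcal X$, Theorem 4.1(b) gives a combination $F^v$ of the $F_j$ with $F^v(v)=T(v)$. For any $\varepsilon>0$, the sets on which $\|F^v-T\|<\varepsilon$ are open and invariant, and they cover $\mathcal X$. Combine finitely many of the $F^v$ using a partition of unity on $\Phi(\mathcal X)$. ∎

## 5.2 Orbit Recovery

In orbit recovery we observe independent copies of $gv+\sigma\xi$, where $g$ is uniform on $\mathcal G$ and $\xi$ is standard Gaussian. In the heterogeneous version, $v$ is drawn from a distribution on $R$ signals.

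**Corollary 5.2.** A mixture of $R$ orbits with band limit $L\ge2$ is determined by its moments of order at most $CRL$. There are two different such mixtures whose moments agree at all orders below $R(2L-1)$.

*Proof.* Let $v_1,\dots,v_R$ represent the distinct orbits. A mixture with the same moments gives mean zero to $\prod_iI_{v_i}$, so it is supported on these orbits. The mean of $\prod_{i\ne j}I_{v_i}$ then determines the weight of the $j$th orbit.

For the second claim, take the uniform mixture of the $v_\beta$ with $L\beta=2\pi j/R$ for $0\le j<R$. Compare it with the uniform mixture with $L\beta=(2j+1)\pi/R$. Only the first contains a function with maximum $2$. By (4.2), they give the same mean to every invariant of degree less than $R(2L-1)$. ∎

We combine this with two results of Bandeira et al. [2], which hold for fixed signals as $\sigma\to\infty$. Two mixtures whose moments first differ at order $k$ take $\Theta(\sigma^{2k})$ samples to distinguish. An orbit determined by its moments up to order $k$ can be estimated to any fixed accuracy and confidence from $O(\sigma^{2k})$ samples. The constants may depend on everything except $\sigma$.

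It follows that every signal of band limit $L$ can be recovered from $O(\sigma^{2CL})$ samples, while some pairs take of order $\sigma^{4L-2}$ samples or more to distinguish. For distinguishing mixtures, the worst-case exponent of $\sigma$ is $\Theta(RL)$.

## 5.3 Point Clouds of Unrestricted Size

Let $\mathcal P$ be the set of probability measures on the closed unit ball of $\mathbb R^3$. It is compact in the Wasserstein distance $W_1$. Put
$$d(\rho,\rho')=\min_{g\in\mathcal G}W_1(g\rho,\rho').$$
A *cloud* is the uniform measure on a finite set.

A *feature of order $\nu$* is a map $\rho\mapsto\int\psi\,\mathrm d\rho^{\otimes\nu}$, where $\psi$ is a continuous function of $\nu$ points that is invariant under $\mathcal G$ acting on all of them at once. These features form a vector space that contains those of lower order. A *model* of order $\nu$ is a continuous function of finitely many such features. A *linear model* is a single feature.

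Define
$$\mathcal E(\nu)=\sup_T\ \inf_{\hat T}\ \sup_{\rho}\ |T(\rho)-\hat T(\rho)|,$$
where $T$ ranges over invariant $1$-Lipschitz functions on $\mathcal P$, $\hat T$ over models of order $\nu$ and $\rho$ over clouds of all sizes. Define $\mathcal E_{\rm lin}(\nu)$ in the same way with linear models. Clouds are dense, so the inner supremum can equally be taken over $\mathcal P$.

**Lemma 5.3.** Among pairs of measures on which all features of order $\nu$ agree, the largest value of $d$ is $\Theta(1/\nu)$.

*Proof.* **Upper bound.** Let $\rho,\rho'$ be such a pair and put $s=\lfloor\nu/(6C)\rfloor$. Since $d\le2$, we may assume that $s\ge1$.

Let $U$ be any finite dimensional, $\mathcal G$-stable space of continuous functions on the ball with band limit $6s$. Integration against $\rho$ defines a vector in the dual of $U$. An invariant polynomial of degree at most $\nu$ in this vector is a feature of order $\nu$. By Theorem 4.1(a), there is a $g$ for which $g\rho$ and $\rho'$ agree on $U$. The sets of such $g$ are compact and have the finite intersection property, so one $g$ works for every $U$.

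A uniformly random rotation has angle $t\in[0,\pi]$ with density $\frac2\pi\sin^2(t/2)$. The character of $H_s$ is
$$\chi_s(t)=\frac{\sin((s+\frac12)t)}{\sin(t/2)} .$$
It satisfies $|\chi_s(t)|\le\min(2s+1,\pi/t)$, and $\chi_s(t)\ge s$ for $t\le1/s$. Hence $\int\chi_s^6=\Theta(s^3)$ and $\int t\chi_s^6=O(s^2)$, with integrals over $\mathsf{SO}_3$.

Let $\psi$ be $1$-Lipschitz, and average its rotations with weight $\chi_s^6/\int\chi_s^6$. The result is uniformly within $O(1/s)$ of $\psi$. It belongs to one of the spaces $U$, because the weight has band limit $6s$. By Kantorovich duality, $W_1(g\rho,\rho')=O(1/s)$.

**Lower bound.** Put $k=\nu+1$. Let $\rho_\pm$ be the measures on the equator with densities
$$\frac1{2\pi}\Big(1+\tfrac12\cos t\pm\tfrac12\cos kt\Big).$$
Averaging $\rho_\pm^{\otimes\nu}$ over rotations of the equator leaves only the Fourier coefficients whose frequencies sum to zero. The frequencies lie in $\{0,\pm1,\pm k\}$ and $k>\nu$, so $k$ and $-k$ must occur equally often. The two averages are therefore equal, and all features of order $\nu$ agree.

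Suppose $W_1(g\rho_-,\rho_+)=\varepsilon$. Both $\rho_+$ and $\rho_-$ have mean $e_1/4$, so $\|ge_1-e_1\|\le4\varepsilon$. There is then an isometry $g'$ that fixes $e_1$ and has $W_1(g'\rho_-,\rho_+)\le5\varepsilon$. The first coordinate has the same law under $g'\rho_-$ as under $\rho_-$. Comparing its distribution functions gives
$$5\varepsilon\ge\int_0^\pi\frac{|\sin kt|}{\pi k}\sin t\,\mathrm dt\ge\frac1{\pi k}\int_0^\pi\sin^2kt\,\sin t\,\mathrm dt\ge\frac1{\pi k}.$$
∎

**Theorem 5.4.** $\mathcal E(\nu)=\Theta(1/\nu)$ and $\mathcal E_{\rm lin}(\nu)=\Theta(\nu^{-1/3})$.

*Proof.* **Non-linear readouts.** Every model takes the same value at $\rho_+$ and $\rho_-$. The target $T=d(\cdot,\rho_+)$ therefore gives the lower bound.

By Lemma 5.3 there is an $\varepsilon=O(1/\nu)$ such that each pair with $d(\rho,\rho')\ge\varepsilon$ is separated by a feature. These pairs form a compact set. So there are a finite vector of features $\Phi$ and an $\eta>0$ with $\|\Phi(\rho)-\Phi(\rho')\|\ge\eta$ for all of them. Given $T$, define the continuous readout
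$$h(y)=\min_{\rho'\in\mathcal P}\Big(T(\rho')+\frac2\eta\|y-\Phi(\rho')\|\Big).$$
Taking $\rho'=\rho$ gives $h(\Phi(\rho))\le T(\rho)$. A term with $d(\rho,\rho')<\varepsilon$ is at least $T(\rho)-\varepsilon$. Any other term is at least $T(\rho')+2\ge T(\rho)$. So the error is at most $\varepsilon$.

**Linear readouts.** Let $\hat\rho_\nu$ be the empirical measure of $\nu$ independent draws from $\rho$. Then $\rho\mapsto\mathbb E[T(\hat\rho_\nu)]$ is a linear model. Its error is at most $\mathbb E[W_1(\hat\rho_\nu,\rho)]$, which is $O(\nu^{-1/3})$ uniformly over $\mathcal P$ [13, Theorem 1].

For the lower bound let $M=A\nu$, where $A$ is a large even constant. Choose $M$ points of the ball with pairwise distances at least $\tau=\Theta(M^{-1/3})$. The Gilbert–Varshamov argument gives $e^{cM}$ subsets of size $M/2$ with pairwise symmetric differences of size at least $M/4$, where $c>0$ is absolute. The corresponding clouds are at least $\tau/4$ apart in $W_1$.

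The group has a $(\tau/32)$-net of size $O(M)$ in operator norm. Hence the clouds within distance $\tau/32$ in $d$ of a given one lie in $O(M)$ balls of radius $\tau/16$ in $W_1$, each containing at most one of our clouds. We can therefore keep $e^{cM}/O(M)$ clouds $\rho_i$ that are at least $\tau/32$ apart in $d$.

On these clouds a linear model is a polynomial of degree $\nu$ in the $M$ weights. Such polynomials span a space of dimension at most
$$\binom{M+\nu}\nu\le(e(A+1))^\nu .$$
For large $A$ this is smaller than the number of clouds. So there are numbers $c_i$, not all zero, with $\sum_ic_i\hat T(\rho_i)=0$ for every linear model $\hat T$.

Set $T(\rho_i)=\operatorname{sign}(c_i)\tau/64$ and extend $T$ to a function that is $1$-Lipschitz for $d$. Then
$$\sum_ic_i\big(T(\rho_i)-\hat T(\rho_i)\big)=\frac\tau{64}\sum_i|c_i|,$$
so every linear model has error at least $\tau/64$. ∎

To reach accuracy $\varepsilon$ on clouds of every size, a linear cluster expansion needs order $\Theta(\varepsilon^{-3})$ in the worst case. A non-linear readout lowers this to $\Theta(\varepsilon^{-1})$, and no continuous readout does better.

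# 6 Connections and Extensions

## 6.1 Connections to Other Works

Polynomials of degree less than $2N$ interpolate on any $2N$ points. A measure with at most $N$ atoms in $\mathbb R^3$ is therefore determined, among such measures, by its moments of degree less than $2N$. These moments form a signal with band limit $2N$. Theorem 4.1 then separates clouds of $N$ points by polynomials of degree $O(N^2)$ in the coordinates. This agrees with the three dimensional case of the bound of Hordan et al. [15].

On the circle the worst-case order is already linear in the band limit [3]. Theorem 4.1 says that enlarging the circle to the whole rotation group costs only a constant factor.

## 6.2 Ideas for Future Work

**The constant.** Our constant $C$ is effective, but the proof as written puts it in the thousands. The result settles the growth rate and does not supply a practical truncation. We do not know whether $\nu(L)/L$ tends to $2$.

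**Conditioning.** Proposition 4.3 gives no bound on the Lipschitz constant of the inverse, and Theorem 5.4 gives none on the size of the readout. Quantitative versions would be useful for generalisation bounds.

**Other groups and observations.** It is natural to ask whether order $O(L^r)$ suffices for every compact Lie group of rank $r$. Our argument also uses the whole coefficient vector, so it does not cover the tomographic projections that arise in cryo-electron microscopy.
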